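\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{o_{\Pp}}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Exact inference on treatment-effect heterogeneity across sites, from random assignment alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With unbounded outcomes, a confidence bound for an average treatment effect that is valid in finite samples must be infinite most of the time. This paper shows that the heterogeneity of average effects across sites escapes that obstacle. I construct a test that all sites have the same average effect, and lower confidence bounds for the variance of site effects. They are valid for every array of potential outcomes, with any number of sites and as few as two units per arm and site. They also apply to local average treatment effects, mediation, and comparisons of providers. Exactness has no first-order cost. With many small sites, one of the bounds is asymptotically equivalent to the Wald bound of de Chaisemartin and Deeb (2024), and the test attains the maximin local power of the Gaussian model. With few large sites, the test's $p$-value converges to the lowest value an exact test can reach: with balanced arms, six sites are necessary and sufficient for a consistent 5\% test. Finally, exact bounds can reach the sharp identification bound for any lower semicontinuous feature of the distribution of site effects, even in paired experiments.
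\end{abstract}

\noindent ``Oui, mais il faut parier.''\\
\textit{``Yes, but one must wager.''}\\
---Blaise Pascal, \textit{Pens\'ees}

\section{Introduction}

After a multi-site randomized controlled trial (RCT), researchers often want to know whether the program worked better in some sites than in others, and by how much. De Chaisemartin and Deeb (2024), hereafter CD, answer these questions by subtracting estimated sampling variances from the dispersion of site-level estimates. Their inference requires many sites, moment conditions, and i.i.d.\ sampling of units within sites, an assumption they describe as key. But participants are seldom a probability sample, many trials have few sites, and outcomes such as earnings or profits have heavy tails. The lottery is the only source of randomness that the researcher controls. This paper asks what the lottery alone can establish.

One might expect very little. The hypothesis that sites have equal \emph{average} effects does not determine the missing potential outcomes, so Fisher's randomization test does not apply. Moreover, one unobserved potential outcome can move a site's average effect anywhere. This is why finite-sample inference on average effects assumes bounded outcomes. However, making many different sites look alike requires an extreme outcome in many of them, and the lottery is likely to reveal some of those outcomes. The paper turns this observation into four results.

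First, Section~\ref{sec:general} gives a test of homogeneity and a lower confidence bound for the variance of site effects that are valid in finite samples, for all potential outcomes. The construction covers each of the four homogeneity hypotheses studied by CD. It rests on an elementary fact: Neyman's variance estimator can never exceed a known multiple of its own expectation.

Second, with many small sites, exactness has no first-order cost. CD's Wald bound becomes exact once one subtracts a multiple of the largest single-site contribution and minimizes over the unknown mean effect, and this correction is asymptotically negligible. In CD's Gaussian model, no test has higher worst-case local power than the exact test, even among tests that are valid only in that model.

Third, with few large sites, I determine the smallest $p$-value that an exact test can reach, and show that the proposed test reaches it.

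Fourth, I delimit what exact inference can deliver. It reaches the sharp lower identification bound for the variance of site effects, for the share of sites harmed, and for any other lower semicontinuous feature. It cannot bound the variance from above, or bound the mean, the third moment, or the slope of effects on untreated outcomes. Nor can it detect heterogeneity of super-population effects. The positive results therefore depend on taking as the target the effects on the units in the trial.

\subsection*{Related literature and paper outline}

Corrected variance estimators are studied by Kline et al.\ (2020), CD, and Hoshino (2026), under sampling models and with asymptotic guarantees. In the design-based literature, Ding et al.\ (2016) test exactly that all \emph{units} have the same effect. That hypothesis fails as soon as effects vary within sites. Ding et al.\ (2019) and Wu and Ding (2021) allow such variation, but their tests of average effects are valid asymptotically. Caughey et al.\ (2023) obtain exact inference on quantiles of unit-level effects. Finite-sample intervals for an average effect use binary or bounded outcomes (Rigdon and Hudgens, 2015; Sandoval et al., 2026); see also Freidling (2026) and Sudijono et al.\ (2026). To my knowledge, there was no exact test of equal site-level average effects, and no exact bound on their variance, with unrestricted outcomes.

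Several ideas are borrowed. The impossibility arguments follow Bahadur and Savage (1956). Donoho (1988) showed that lower semicontinuous functionals admit one-sided inference. Romano and Wolf (2000) used Berry--Esseen bounds to make intervals for a bounded mean both exact and efficient. Bounds built from products of nonnegative variables come from the betting literature (Waudby-Smith and Ramdas, 2024). The $p$-value combines sites with the statistic of Gaffke (2005), whose validity is due to Vlassis and Thomas (2026) and whose efficiency for bounded means is studied by Ming et al.\ (2026). The last three approaches need a known bound on the data. The new step here is to show that random assignment can replace that bound.

Section~\ref{sec:general} presents the framework and the procedures. Section~\ref{sec:app} studies their optimality and their limits. Appendix~\ref{app} contains the proofs.

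\section{General framework and exact procedures}\label{sec:general}

\subsection{Setup and target parameters}

There are $n$ sites. Site $i$ has $N_i$ units, of which $N_{d,i}$ are assigned to arm $d\in\{0,\ldots,\mathcal D\}$, with $\mathcal D\geq1$. Unit $u$ has potential outcomes $O_{u,i}(d)\in\R^L$, and the one corresponding to its arm is observed.

\begin{assumption}[Random assignment]\label{ass:rand}
Potential outcomes are fixed, and $N_{d,i}\geq2$ for all $(d,i)$. Each site's assignment is uniform over those with the prescribed arm sizes. Assignments are independent across sites.
\end{assumption}

If potential outcomes are sampled, the finite-sample results below hold conditional on them. Fix $\alpha\in(0,1/2)$ and let $z=\Phi^{-1}(1-\alpha)$ and $\overline\Phi=1-\Phi$. A test or confidence bound is called \emph{exact} if its error probability is at most $\alpha$ for every array of potential outcomes (satisfying the null, in the case of a test).

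Let $\mu_i$ stack the averages $N_i^{-1}\sum_uO_{u,i}(d)$ over arms, and let $\wh\mu_i$ stack the observed arm means. Let $\wh V_i$ be block diagonal, with block $d$ equal to the sample covariance matrix in arm $d$ divided by $N_{d,i}$. For a known vector $c$, matrix $\Gamma$, and site characteristics $x_i^0$, let $y_i=c\trans\mu_i$ and $x_i=x_i^0+\Gamma\mu_i$. Given weights $w_i>0$ that average to one, the target is
\[
Q=\min_b\frac1n\sum_{i=1}^nw_ie_i(b)^2,\qquad e_i(b)=y_i-x_i\trans b .
\]
The four hypotheses studied by CD all take the form $Q=0$.
\begin{enumerate}
\item If $y_i=\tau_i$, the average treatment effect (ATE) in site $i$, and $x_i=1$, then $Q$ is the variance $\sigma^2$ of ATEs across sites.
\item If $y_i$ is the intention-to-treat effect and $x_i\in(0,1]$ is the first stage, then $Q=0$ if and only if local average treatment effects (LATEs) are constant across sites. Moreover, $Q$ is a lower bound for their complier-weighted variance.
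\item If $y_i$ is the effect on a final outcome and $x_i$ contains a constant and the effect on a mediator, then $Q$ is the residual variance of the mediation regression.
\item If $y_i$ is the difference between two providers' effects and $x_i=1$, then $Q$ is the variance of that difference.
\end{enumerate}

Define $\wh y_i$, $\wh x_i$, and $\wh e_i(b)$ by replacing $\mu_i$ with $\wh\mu_i$, and let
\begin{gather*}
A_i(b)=w_i\wh e_i(b)^2,\qquad B_i(b)=w_i(c-\Gamma\trans b)\trans\wh V_i(c-\Gamma\trans b),\qquad G_i=A_i-B_i,\qquad Z_i=A_i+B_i,\\
\wh Q(b)=\frac1n\sum_iG_i(b),\qquad \se(b)=\frac1n\Big[\sum_i\{G_i(b)-w_i\wh Q(b)\}^2\Big]^{1/2}.
\end{gather*}
If $\wh b$ minimizes $\wh Q$, then $\wh Q(\wh b)$ is CD's corrected estimator and $\se(\wh b)$ is its standard error. In the first example, write $\wh\sigma^2=\wh Q(\wh b)$.

\begin{remark}[The Wald test is not exact]
Take $n\geq7$ equally weighted sites with $N$ units, of which $N_0$ are controls. All potential outcomes are zero, except the treated outcomes in three sites. In each of those, one unit has treated outcome $1-N$ and the others have treated outcome $1$. Every ATE is zero. If the three exceptional units are controls, then $\wh\sigma^2/\se(\wh b)=\sqrt{3(1-a)}/(1-2a)>\sqrt3$, where $a=3/n$. The one-sided 5\% test thus rejects with probability at least $(N_0/N)^3$. This is 12.5\% with balanced arms and 51\% if one fifth of units are treated.
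\end{remark}

The procedures below depend on the design through the known constants
\[
K_i=\frac{N_i-1}{\min_dN_{d,i}-1},\qquad K=\max_iK_i .
\]
One always has $K_i\geq2$, and $K_i\leq3$ with two equal arms.

\begin{lemma}\label{lem:site}
Suppose Assumption~\ref{ass:rand} holds. Fix $b$, and let $r_i=\E[Z_i]$ and $\xi_i=G_i-\E[G_i]$. Then:
\begin{enumerate}
\item $\E[G_i]\leq w_ie_i(b)^2$.
\item $B_i\leq K_i\E[B_i]$ for every assignment.
\item $\Pp(Z_i\geq r_i/8)\geq1/(2K_i)$.
\item $\E[\xi_i^4]\leq(66K_ir_i)^2\,\E[\xi_i^2]$.
\end{enumerate}
\end{lemma}

Point 1 is the usual conservativeness of Neyman's variance estimator, which works in the right direction for a lower bound. Point 2 holds because the sum of squares in an arm cannot exceed that in the whole site. It implies that a site with a large variance reveals this with probability bounded away from zero. Nothing comparable holds under sampling from an unrestricted distribution.

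\subsection{An exact test and an exact lower bound}

Choose $\lambda>0$ before seeing the assignment, for instance from baseline data. It may depend continuously on $b$. Let
\begin{equation}\label{eq:e}
\cE_i(b)=\left[\min\left\{1+\lambda G_i(b),\ \frac{K_i}{K_i-1}\{1-\lambda B_i(b)\}\right\}\right]_+ .
\end{equation}
This is the payoff of a bet that the squared estimate exceeds its estimated variance. The second term caps the gain, and it does not bind when $\lambda Z_i$ is small.

To combine sites, let $\varepsilon_0,\ldots,\varepsilon_n$ be independent standard exponentials, and for $x\in[0,\infty)^n$ let
\begin{equation}\label{eq:g}
g(x)=\Pp\Big(\sum_{i=1}^n\varepsilon_i(x_i-1)\leq\varepsilon_0\Big)=\E\Big[\min\Big\{1,e^{-\sum_{i}\varepsilon_i(x_i-1)}\Big\}\Big].
\end{equation}
The function $g$ is continuous and nonincreasing in each argument. It satisfies $g(x)\leq1/\prod_ix_i$, with equality on $[1,\infty)^n$. Vlassis and Thomas (2026) proved the following conjecture of Gaffke (2005): if $X_1,\ldots,X_n$ are independent and nonnegative, not necessarily identically distributed, with $\E[X_i]\leq1$ for all $i$, then $\Pp(g(X)\leq\alpha)\leq\alpha$. Define
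\[
\wh L_1=\inf_b\frac1\lambda\Big[\Big\{\alpha\prod_i\cE_i(b)\Big\}^{1/n}-1\Big],\qquad
\wh p=\sup_bg\{\cE_1(b),\ldots,\cE_n(b)\}.
\]

\begin{theorem}[Exact inference]\label{thm:exact}
Under Assumption~\ref{ass:rand}, for every array of potential outcomes:
\begin{enumerate}
\item $\E[\cE_i(b)]\leq1+\lambda w_ie_i(b)^2$ for all $i$ and $b$.
\item $\Pp(\wh L_1\leq Q)\geq1-\alpha$.
\item If $Q=0$, then $\Pp(\wh p\leq\alpha)\leq\alpha$.
\end{enumerate}
\end{theorem}

The choice of $\lambda$ affects power but not validity. Point 3 is the only place where the theorem of Vlassis and Thomas is used. Point 2 already yields an exact test, which rejects when $\wh L_1>0$.

\subsection{Making the Wald bound exact}

The next bound has no tuning parameter. With $C=10^6K/\alpha^2$, let
\[
\wh L_2=\inf_b\Big\{\wh Q(b)-z\,\se(b)-\frac Cn\max_iZ_i(b)\Big\}.
\]
For asymptotic statements, probabilities may also reflect the sampling of sites and units. Let
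\[
\zeta_i=w_i\{1+\wh y_i^2+\|\wh x_i\|^2+c\trans\wh V_ic+\operatorname{tr}(\Gamma\wh V_i\Gamma\trans)\},\qquad
\wh J=\frac1n\sum_iw_i(\wh x_i\wh x_i\trans-\Gamma\wh V_i\Gamma\trans).
\]

\begin{assumption}[Many sites]\label{ass:many}
As $n\to\infty$, $K=\Op(1)$, $n^{-1}\sum_i\zeta_i^2=\Op(1)$, and $\max_i\zeta_i=\op(\sqrt n)$. For some $j_0>0$, the eigenvalues of $\wh J$ exceed $j_0$ with probability approaching one.
\end{assumption}

Under CD's i.i.d.\ sampling, this holds if arm shares are bounded away from zero, $\zeta_i$ (with unnormalized weights) has a finite second moment, and the regressors are not collinear. When $x_i=1$, $\wh J=1$.

\begin{theorem}[Exactness at no first-order cost]\label{thm:wald}
Suppose Assumption~\ref{ass:rand} holds.
\begin{enumerate}
\item For every $n$ and every array of potential outcomes, $\Pp(\wh L_2\leq Q)\geq1-\alpha$.
\item If Assumption~\ref{ass:many} also holds, $\wh L_2=\wh Q(\wh b)-z\,\se(\wh b)+\op(n^{-1/2})$.
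\end{enumerate}
\end{theorem}

The normal critical value is used as is, and no part of $\alpha$ is set aside for approximation errors. The constant $C$ has not been optimized and is far too large for practical use. The role of Theorem~\ref{thm:wald} is to show that removing all assumptions on outcomes need not change the bound at first order. Applications should use $\wh p$ and $\wh L_1$.

\section{Application to the heterogeneity of ATEs}\label{sec:app}

In this section, $\mathcal D=L=1$, $y_i=\tau_i$, $x_i=1$, and $\lambda$ does not depend on $b$.

\subsection{Power with many small sites}

CD compare tests in a Gaussian model. There, $w_i=1$ and arm sizes $N_0,N_1$ are fixed. Given the site, arm-$d$ outcomes are i.i.d.\ $N(m_{d,i},\omega_d^2)$ with $\omega_d>0$. The pairs $(m_{0,i},m_{1,i})$ are i.i.d., with $m_{1,i}-m_{0,i}\sim N(\tau,\theta)$ and no restriction on the baseline $m_{0,i}$. Let
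\[
a_d=\frac{\omega_d^2}{N_d},\qquad v=a_0+a_1,\qquad V_0=2v^2+\sum_d\frac{2a_d^2}{N_d-1}.
\]

\begin{theorem}[Many small sites]\label{thm:many}
Suppose Assumptions~\ref{ass:rand} and \ref{ass:many} hold, and $\lambda\max_i\zeta_i=\op(1)$.
\begin{enumerate}
\item $\wh L_1=\wh\sigma^2+\Op\{\lambda+1/(n\lambda)\}$.
\item If $\sqrt n\lambda\to\infty$, $\wh\sigma^2=\Op(n^{-1/2})$, and $n\,\se(\wh b)^2\to V>0$ in probability, then
\[
\wh p=\overline\Phi\{\wh\sigma^2/\se(\wh b)\}+\op(1).
\]
\item In the Gaussian model with $\theta=\delta/\sqrt n$ and $\lambda=n^{-1/4}$, all these conditions hold, and
\[
\Pp(\wh p\leq\alpha)\to\overline\Phi(z-\delta/\sqrt{V_0}).
\]
Consider any other sequence of tests with asymptotic level $\alpha$ under $\theta=0$, uniformly over baselines and over variances near $(\omega_0^2,\omega_1^2)$. Its power at $\theta=\delta/\sqrt n$, minimized over baselines, has a limit superior no larger than $\overline\Phi(z-\delta/\sqrt{V_0})$.
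\end{enumerate}
\end{theorem}

With $\lambda=n^{-1/2}$, Point 1 puts $\wh L_1$ within $\Op(n^{-1/2})$ of CD's estimator. Point 2 says that the exact $p$-value agrees asymptotically with theirs, for a wide range of $\lambda$.

CD show that their test is more powerful than one implementation of the best linear predictor test of Chernozhukov et al.\ (2025), and leave other implementations open. By Point 3, no learner or sample-splitting scheme that controls size can improve its worst-case local power. For tests unaffected by adding site-specific constants to outcomes, the comparison holds at every baseline. By Theorem~\ref{thm:wald}, rejecting when $\wh L_2>0$ also attains this power.

\subsection{How many sites does an exact test need?}

Let $\pi_i=\min_dN_{d,i}/N_i$ and
\[
p^*=\max_{b\in\R}\prod_{i:\,\tau_i\neq b}(1-\pi_i).
\]

\begin{theorem}[Few large sites]\label{thm:few}
Suppose Assumption~\ref{ass:rand} holds.
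\begin{enumerate}
\item At every array, every exact test of $\sigma^2=0$ rejects with probability at most $\alpha/p^*$.
\item Fix $n$, the weights, and the $\tau_i$. Let all $N_i\to\infty$, with each $\pi_i$ converging to a positive limit and with bounded within-site variances of potential outcomes. If $\lambda\to\infty$ and $\lambda/\min_iN_i\to0$, then $\wh p-p^*\to0$ in probability.
\end{enumerate}
\end{theorem}

The test is thus consistent if $\lim p^*<\alpha$, and no exact test is consistent if $\lim p^*>\alpha$. With balanced arms and distinct effects, $p^*=2^{-(n-1)}$. At the 5\% level six sites suffice, whereas with five sites power cannot exceed 80\%, however large they are. Point 2 also holds if $g(x)$ is replaced by $1/\prod_ix_i$.

\subsection{Sharp bounds for other features of the distribution of effects}

When effects vary within sites, the inequality in Point 1 of Lemma~\ref{lem:site} is strict, and $\sigma^2$ is generally only partially identified. This subsection shows that exact inference can close every part of that gap that the data can close.

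Suppose all sites have the same weight and the same arm sizes, which may now equal one. Call a site's potential outcomes its \emph{table}, and call its assignment vector and observed outcomes its \emph{record}. If the table has law $F$, let $P_F$ denote the law of the record. Let $F_n$ and $\wh P_n$ be the empirical laws of the $n$ tables and of the $n$ records.

The target is $\Psi(F_n)$, where $\Psi$ takes values in $[0,\infty]$ and is lower semicontinuous under weak convergence. Examples are the variance $\frac12\iint(\tau-\tau')^2dF\,dF$ and the share of sites harmed, $F(\tau<0)$. The sharp lower identification bound is $\underline\Psi(P)=\inf\{\Psi(F):P_F=P\}$. Let $\rho(P,P')$ be the $L^2$ distance between the characteristic functions of $P$ and $P'$, under the standard Gaussian measure, and let
\[
\wh L_3=\inf\{\Psi(F):\rho(P_F,\wh P_n)<(n\alpha)^{-1/2}\}.
\]

\begin{theorem}[Exact bounds reach the identification bound]\label{thm:sharp}
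\leavevmode
\begin{enumerate}
\item For every array, with probability at least $1-\alpha$, $\wh L_3\leq\Psi(F_n)$ simultaneously for all $\Psi$.
\item If tables are i.i.d.\ with any law $F$, then $\Pp(\wh L_3\geq l)\to1$ for every $l<\underline\Psi(P_F)$.
\item Suppose that $\Psi(F_n)\to\Psi(F)$ in probability under i.i.d.\ sampling from any $F$, as in both examples. Then, under such sampling, every exact lower bound $\wh L$ satisfies $\limsup_n\Pp(\wh L>l)\leq\alpha$ for every $l>\underline\Psi(P_F)$.
\end{enumerate}
\end{theorem}

The theorem covers paired RCTs, where corrected variance estimators are unavailable. Let $q_k$ be the quantile function of the treated-minus-control difference when unit $k\in\{1,2\}$ is treated. A pair's ATE is the average of these two differences. They involve disjoint potential outcomes, so any coupling of them is compatible with the data. With finite variances, the rearrangement argument used by Aronow et al.\ (2014) then gives the sharp lower bound $\Var[\{q_1(U)+q_2(1-U)\}/2]$ for the variance, with $U$ uniform. If $q_1=q_2$, it is positive if and only if the distribution of pair differences is asymmetric.

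\subsection{Parameters for which exact inference is impossible}

\begin{proposition}\label{prop:no}
\leavevmode
\begin{enumerate}
\item Let $\psi$ be a function of $(\mu_1,\ldots,\mu_n)$. Suppose that, at a given array, changing the average treated outcome of site $i$ can make $\psi$ arbitrarily negative. Then any exact lower bound for $\psi$ equals $-\infty$ with probability at least $1-\alpha N_i/N_{0,i}$ at that array.
\item Suppose, as in CD, that sites are i.i.d.\ and that units are i.i.d.\ within sites with finite third moments. If a test has level $\alpha$ for all such distributions with constant super-population ATEs, its power is at most $\alpha$ against all such distributions.
\end{enumerate}
\end{proposition}

Point 1 rules out useful upper bounds for $\sigma^2$. With $n\geq3$, it rules out bounds in either direction for the overall ATE, for the centered third moment of ATEs, and for the slope of ATEs on average untreated outcomes. These parameters need restrictions on outcomes. Point 2 does not contradict CD's results, which are pointwise in the distribution.

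\subsection{Extensions and avenues for future research}

Consider a completely randomized trial without strata, and any partition of its units by baseline covariates. Conditional on the number of units in each cell and arm, cells are randomized independently (Miratrix et al., 2013). Dropping the cells with fewer than two units in some arm can only lower $\min_b\sum_iw_ie_i(b)^2$. Theorem~\ref{thm:exact} and Point 1 of Theorem~\ref{thm:wald} therefore give exact tests and bounds for heterogeneity across subgroups.

It would be useful to find the smallest valid $C$ in Theorem~\ref{thm:wald}, and an efficient algorithm for $\wh L_3$. I have not studied finite-sample power by simulation.

\section{Conclusion}

Random assignment alone cannot establish that a treatment works on average when outcomes are unbounded. It can establish that average effects differ across sites, and it can bound their dispersion from below. With balanced arms, a 5\% test can be consistent with six sites. With many sites, the guarantee costs nothing to first order.

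\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aronow, P., Green, D., and Lee, D. (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics}, 42.

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27.

Bentkus, V., Bloznelis, M., and G\"otze, F. (1996). A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{Journal of Theoretical Probability}, 9.

Caughey, D., Dafoe, A., Li, X., and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{JRSS B}, 85.

Chen, L. and Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via Stein's method. \emph{Probability Theory and Related Fields}, 120.

Chernozhukov, V., Demirer, M., Duflo, E., and Fern\'andez-Val, I. (2025). Generic machine learning inference on heterogeneous treatment effects in randomized experiments. \emph{Econometrica}, 93.

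de Chaisemartin, C. and Deeb, A. (2024). Estimating treatment-effect heterogeneity across sites, in multi-site randomized experiments with few units per site. arXiv:2405.17254, revised version.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 57.

Ding, P., Feller, A., and Miratrix, L. (2016). Randomization inference for treatment effect variation. \emph{JRSS B}, 78.

Ding, P., Feller, A., and Miratrix, L. (2019). Decomposing treatment effect variation. \emph{JASA}, 114.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Mathematical Methods of Statistics}, 14.

Hoshino, T. (2026). Identifying and measuring treatment-effect heterogeneity across sites through within-site randomization. arXiv:2610.15531.

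Kline, P., Saggio, R., and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica}, 88.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{JASA}, 112.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Gaffke's confidence interval for the mean of bounded data is inadmissible but asymptotically efficient. arXiv preprint.

Miratrix, L., Sekhon, J., and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. \emph{JRSS B}, 75.

Rigdon, J. and Hudgens, M. (2015). Randomization inference for treatment effects on a binary outcome. \emph{Statistics in Medicine}, 34.

Romano, J. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 28.

Sandoval, R., Balakrishnan, S., Feller, A., Jordan, M., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

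Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Vlassis, N. and Thomas, P. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv preprint.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{JRSS B}, 86.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{JASA}, 116.
\endgroup

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:site}}

Drop the index $i$, and set $w=1$ by homogeneity. Let $Y_u(d)$ be the inner product of $O_u(d)$ with block $d$ of $c-\Gamma\trans b$. Let $S_d^2$ be its variance over all $N$ units, with divisor $N-1$, and let $s_d^2$ be its sample variance in arm $d$. Up to an additive constant, $\wh e$ is the sum over $d$ of the arm-$d$ means of $Y(d)$. Moreover, $B=\sum_ds_d^2/N_d$ and $\beta:=\E[B]=\sum_dS_d^2/N_d$.

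\paragraph{Point 1.} One has $\E[\wh e]=e$. Neyman's formula (Li and Ding, 2017) gives $\Var(\wh e)=\beta-S_+^2/N\leq\beta$, where $S_+^2$ is the variance over units of $\sum_dY_u(d)$.

\paragraph{Point 2.} The sum $(N_d-1)s_d^2$ is at most the arm's sum of squares around the site mean, hence at most $(N-1)S_d^2$.

\paragraph{Point 3.} Assume $r>0$, and note that $r\leq e^2+2\beta$. Suppose first that $\beta\geq r/4$. Point 2 gives $\beta\leq\beta/2+K\beta\,\Pp(B\geq\beta/2)$, so $B\geq r/8$ with probability at least $1/(2K)$. Otherwise, $e^2>r/2>2\beta$. Cantelli's inequality gives $\Pp(|\wh e|<|e|/2)\leq\beta/(\beta+e^2/4)\leq2/3$, so $A\geq r/8$ with probability at least $1/3\geq1/(2K)$.

\paragraph{Point 4.} For a function $f$ of the assignment, let $f^{uu'}$ be its value after units $u$ and $u'$ exchange arms, and let $\Lambda(f)=N^{-1}\sum_{u<u'}(f-f^{uu'})_+^2$. The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) gives
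\begin{equation}\label{eq:poincare}
\Var(f)\leq\frac1{2N}\sum_{u<u'}\E[(f-f^{uu'})^2]=\E[\Lambda(f)].
\end{equation}
An exchange changes at most two arm means, so
\[
\sum_{u<u'}(\wh e-\wh e^{\,uu'})^2\leq2\sum_d\sum_{u<u'}\frac{\{Y_u(d)-Y_{u'}(d)\}^2}{N_d^2}=2\sum_d\frac{N(N-1)S_d^2}{N_d^2}\leq2NK\beta.
\]
Since $(A-A^{uu'})_+\leq2|\wh e|\,|\wh e-\wh e^{\,uu'}|$, it follows that $\Lambda(A)\leq8K\beta A$.

Next, $s_d^2/N_d$ is the sum of squared differences over pairs of units in arm $d$, divided by $N_d^2(N_d-1)$. An exchange that brings $u$ into arm $d$ raises that sum by at most $\sum_{t=1}^N\{Y_u(d)-Y_t(d)\}^2$, and at most $N_d$ exchanges do so. Therefore,
\[
\sum_{u<u'}(B^{uu'}-B)_+\leq\sum_d\frac{2N(N-1)S_d^2}{N_d(N_d-1)}\leq2NK\beta .
\]
Each term is at most $K\beta$ by Point 2, so $\Lambda(-B)\leq2K^2\beta^2$.

Let $k=Kr$. Then $K\beta\leq k$ and $0\leq A=\xi+\E[A]-\beta+B\leq\xi+k$. Hence
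\[
\Lambda(G)\leq2\Lambda(A)+2\Lambda(-B)\leq16k\xi+20k^2,
\]
and \eqref{eq:poincare} gives $\E[\xi^2]\leq20k^2$. As $t\mapsto t_+^2$ is convex and nondecreasing, $\Lambda(\xi_+^2)\leq4\xi_+^2\Lambda(G)$. Applying \eqref{eq:poincare} to $\xi_+^2$,
\[
\E[\xi_+^4]\leq64k\,\E[\xi_+^3]+100k^2\E[\xi_+^2]\leq\tfrac12\E[\xi_+^4]+2148k^2\E[\xi_+^2].
\]
Thus $\E[\xi_+^4]\leq(66k)^2\E[\xi_+^2]$. Finally, $\xi\geq-k$ gives $\E[\xi_-^4]\leq k^2\E[\xi_-^2]$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix $i$ and $b$, and let $\beta=\E[B_i]$. If $\lambda K_i\beta\leq1$, Point 2 of Lemma~\ref{lem:site} gives $1+\lambda G_i\geq0$. Then $\cE_i\leq1+\lambda G_i$, and Point 1 of the lemma gives the result. If $\lambda K_i\beta>1$, then $(1-\lambda B_i)_+\leq1-B_i/(K_i\beta)$, because the right-hand side is nonnegative. Its expectation is $1-1/K_i$, so $\E[\cE_i]\leq1$. This proves Point 1.

Let $b^*$ be a nonrandom value attaining the minimum that defines $Q$. By independence and the inequality of arithmetic and geometric means, $\E[\prod_i\cE_i(b^*)]\leq(1+\lambda Q)^n$. If $\wh L_1>Q$, then $\prod_i\cE_i(b^*)>(1+\lambda Q)^n/\alpha$, so Markov's inequality proves Point 2.

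If $Q=0$, the $\cE_i(b^*)$ are independent and nonnegative with means at most one. As $\wh p\geq g\{\cE_1(b^*),\ldots,\cE_n(b^*)\}$, Point 3 follows from the result stated after \eqref{eq:g}. \qed

\subsection{Proof of Theorem~\ref{thm:wald}}

The following lemma uses a Berry--Esseen bound for studentized sums, in the spirit of Bentkus et al.\ (1996). It shows that a margin applied most of the time more than compensates for the error made when it is not applied.

\begin{lemma}\label{lem:be}
Let $\xi=(\xi_1,\ldots,\xi_m)$ have independent centered coordinates with $\E[\xi_i^4]\leq\E[\xi_i^2]<\infty$. Let $\mathcal V\subset\R^m$ be a fixed subspace of dimension at most two, and let $T=\sum_i\xi_i-z\dist(\xi,\mathcal V)$. For every $\epsilon\in[0,\alpha/2]$,
\[
(1-\epsilon)\Pp(T>1200/\alpha^2)+\epsilon\,\Pp(T>0)\leq\alpha .
\]
\end{lemma}

\begin{proof}
Let $s^2=\sum_i\E[\xi_i^2]$, and define
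\[
H=\frac{300}{\sqrt{2\alpha}},\qquad s_0=\frac{4H}{\alpha},\qquad t_0=\frac{5z+z^2}2,\qquad t_1=s_0\sqrt{2/\alpha}=\frac{1200}{\alpha^2}.
\]
Since $z^2\leq2\log\{1/(2\alpha)\}\leq4\{(2\alpha)^{-1/2}-1\}$,
\begin{equation}\label{eq:H}
267+33z+t_0\leq285+19z^2\leq H .
\end{equation}
If $s\leq s_0$, Chebyshev's inequality gives $\Pp(T>t_1)\leq\alpha/2$, and the result follows. Now let $s>s_0$, so that $s\geq\max(1,z)$.

Let $U=\|\xi\|^2-s^2$, and let $R$ be the squared norm of the projection of $\xi$ on $\mathcal V$. Then $\dist(\xi,\mathcal V)^2=s^2+U-R$ and $\E[U^2]\leq s^2$. Also $\E[\xi_i^2]\leq1$, so $\E[R]\leq2$. The event $\{R\leq s,\ U^2\leq s^3\}$ thus fails with probability at most $3/s$. On that event, the inequality $\sqrt x\geq1+(x-1)/2-(x-1)^2/2$, valid for $x\geq0$, gives
\[
\dist(\xi,\mathcal V)\geq s+\frac{U-R}{2s}-\frac{(U-R)^2}{2s^3}\geq s+\frac U{2s}-\frac52 .
\]
Let $\eta_i=\xi_i-z(\xi_i^2-\E[\xi_i^2])/(2s)$ and $\tilde s^2=\sum_i\E[\eta_i^2]$. Then $|\tilde s-s|\leq z/2\leq s/2$. On the same event, $T>t$ implies $\sum_i\eta_i>z\tilde s+t-t_0$.

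Let $f(x)=\min(x^2,|x|^3)$. By Chen and Shao (2001), the distribution function of $\sum_i\eta_i/\tilde s$ is uniformly within $4.1\sum_i\E[f(\eta_i/\tilde s)]$ of $\Phi$. Since $f(x+y)\leq8(|x|^3+y^2)$ and $\sum_i\E|\xi_i|^3\leq s^2$, this error is at most
\[
33\Big(\frac{s^2}{\tilde s^3}+\frac{z^2}{4\tilde s^2}\Big)\leq\frac{33(8+z)}s .
\]
Consequently, for all $t$,
\[
\Pp(T>t)\leq\overline\Phi\Big(z+\frac{t-t_0}{\tilde s}\Big)+\frac{267+33z}s .
\]
At $t=0$, the normal density is below $1/2$, so \eqref{eq:H} gives $\Pp(T>0)\leq\alpha+H/s$.

At $t=t_1$, one has $(t_1-t_0)/\tilde s\geq s_0/s$, because $t_1\geq2s_0$, $t_0\leq s_0/2$, and $\tilde s\leq3s/2$. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$, so $\overline\Phi(z+x)\leq\alpha e^{-x\sqrt{2/\pi}}\leq\alpha(1-x/2)$ for $x\in[0,1]$. Hence
\[
\Pp(T>t_1)\leq\alpha-\frac{\alpha s_0}{2s}+\frac Hs=\alpha-\frac Hs .
\]
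As $\epsilon\leq1/2$, the two bounds give the result.
\end{proof}

\paragraph{Point 1.} Evaluate everything at $b^*$, and let $M=\max_iZ_i$. It suffices to bound the probability that
\begin{equation}\label{eq:fail}
\sum_iG_i-zn\,\se(b^*)-CM>nQ .
\end{equation}
Relabel sites so that $r_1\geq\cdots\geq r_n$. This order is unknown but nonrandom. Let $j=\lceil2K\log(2/\alpha)\rceil\leq K/\alpha^2$. If $n\leq j$ or $r_j=0$, at most $j$ of the $G_i$ are nonzero. Then $\sum_iG_i\leq jM$, and \eqref{eq:fail} cannot hold.

Otherwise, let $h=66Kr_j$. By Point 4 of Lemma~\ref{lem:site}, Lemma~\ref{lem:be} applies to $(\xi_i/h)_{i>j}$, with $\mathcal V$ spanned by $(w_i)_{i>j}$ and $(\E[G_i])_{i>j}$. Let $T$ be the corresponding statistic. One has
\[
\sum_{i\leq j}G_i\leq jM,\qquad nQ\geq\sum_{i>j}\E[G_i],\qquad n\,\se(b^*)\geq\dist\{(\xi_i)_{i>j},\mathcal V\},
\]
where the second inequality uses Point 1 of Lemma~\ref{lem:site}. Thus \eqref{eq:fail} implies $hT>(C-j)M\geq0$.

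Let $\Omega=\{\max_{i\leq j}Z_i\geq r_j/8\}$. By Point 3 of Lemma~\ref{lem:site}, $\epsilon:=\Pp(\Omega^c)\leq\{1-1/(2K)\}^j\leq\alpha/2$. On $\Omega$,
\[
\frac{(C-j)M}h\geq\frac{C-j}{528K}\geq\frac{1200}{\alpha^2}.
\]
As $\Omega$ is independent of $T$, \eqref{eq:fail} has probability at most $(1-\epsilon)\Pp(T>1200/\alpha^2)+\epsilon\Pp(T>0)\leq\alpha$.

\paragraph{Point 2.} With probability approaching one, $\wh b$ exists and $\wh Q(b)=\wh Q(\wh b)+(b-\wh b)\trans\wh J(b-\wh b)$. The functions $G_i$ and $Z_i$ are quadratic in $b$, with coefficients bounded by a constant times $\zeta_i$, and $w_i\leq\zeta_i$. In particular, $\wh b=\Op(1)$. Let $t=\|b-\wh b\|$. By the triangle inequality, uniformly in $b$,
\[
|\se(b)-\se(\wh b)|\leq\Op(n^{-1/2})(t+t^2),\qquad\frac Cn\max_iZ_i(b)\leq\op(n^{-1/2})(1+t^2).
\]
The function minimized in $\wh L_2$, minus $\wh Q(\wh b)-z\,\se(\wh b)$, is therefore at least
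\[
j_0t^2-\Op(n^{-1/2})(t+t^2)-\op(n^{-1/2})(1+t^2)\geq-\Op(n^{-1})-\op(n^{-1/2}).
\]
It is nonpositive at $b=\wh b$, which proves the result. \qed

\subsection{Proof of Theorem~\ref{thm:many}}

Here $B_i$ does not depend on $b$. Let $t=b-\wh b$ and $u_i=\wh y_i-\wh b$, so that $\sum_iw_iu_i=0$. Let $M=(n^{-1}\sum_iB_i+|\wh\sigma^2|+1)^{1/2}=\Op(1)$, and define
\[
\widetilde G_i(b)=\begin{cases}G_i(b)&\text{if }|t|\leq M,\\ w_i\{M-\operatorname{sign}(t)u_i\}_+^2-B_i&\text{if }|t|>M.\end{cases}
\]
Then $\widetilde G_i(b)\leq G_i(b)$ and $\sup_b|\widetilde G_i(b)|\leq\Op(1)\zeta_i$, uniformly in $i$. The payoff \eqref{eq:e} is nondecreasing in $G_i$ given $B_i$, and $K\lambda\max_i\zeta_i=\op(1)$. Hence, with probability approaching one,
\begin{equation}\label{eq:nocap}
\cE_i(b)\geq1+\lambda\widetilde G_i(b)\quad\text{for all $i$ and $b$, with equality if }|t|\leq M.
\end{equation}
The average of $\widetilde G_i(b)$ equals $\wh\sigma^2+t^2$ if $|t|\leq M$. By Jensen's inequality, it is at least $|\wh\sigma^2|+1$ otherwise. Finally, $\sup_b\sum_i\widetilde G_i(b)^2=\Op(n)$.

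\paragraph{Point 1.} Expanding the logarithm and the exponential gives, uniformly in $b$,
\[
\frac1\lambda\Big[\Big\{\alpha\prod_i(1+\lambda\widetilde G_i(b))\Big\}^{1/n}-1\Big]=\frac1n\sum_i\widetilde G_i(b)+\Op\Big(\lambda+\frac1{n\lambda}\Big).
\]
The average is at least $\wh\sigma^2$, with equality at $\wh b$. The result follows from \eqref{eq:nocap}.

\paragraph{Point 2.} Let $\Pp^*$ denote probability over the $\varepsilon_i$, given the data. By \eqref{eq:nocap},
\[
g\{\cE_1(b),\ldots,\cE_n(b)\}\leq\Pp^*\Big(\sum_i\varepsilon_i\widetilde G_i(b)\leq\varepsilon_0/\lambda\Big),
\]
with equality if $|t|\leq M$. Note that $1/\lambda=o(\sqrt n)$. If $|t|>n^{-1/8}$, the sum has conditional mean at least $n^{3/4}-\Op(\sqrt n)$ and conditional variance $\Op(n)$. By Chebyshev's inequality, the probability is $\op(1)$ uniformly over those $b$.

If $|t|\leq n^{-1/8}$, then uniformly $n^{-1}\sum_iG_i(b)^2=n\,\se(\wh b)^2+\op(1)=V+\op(1)$ and $\max_i|G_i(b)|=\op(\sqrt n)$. By the Berry--Esseen theorem, the probability equals $\overline\Phi\{\sqrt n(\wh\sigma^2+t^2)/\sqrt V\}+\op(1)$, uniformly. The leading term is largest at $t=0$, which proves the result.

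\paragraph{Point 3.} In the Gaussian model, $\wh y_i\sim N(\tau,v+\theta)$. The within-arm residuals in arm $d$ are equivalent to $N_d-1$ independent $N(0,\omega_d^2)$ variables, independent of $\wh y_i$ and across arms. Thus $\max_i\zeta_i=\Op(\log n)$, and the $G_i(\tau)$ are i.i.d.\ with mean $\theta$, variance tending to $V_0$, and bounded moments of every order. As $\wh\sigma^2=\wh Q(\tau)+\Op(1/n)$, one has $\sqrt n\wh\sigma^2\Rightarrow N(\delta,V_0)$ and $n\,\se(\wh b)^2\to V_0$. Point 2 gives the limiting power.

For the upper bound, let $\delta>0$. Compare the alternative with the null distribution in which $\theta=0$ and $a_d$ is replaced by $a_d+h_d/\sqrt n$, where $h_d=2\delta a_d^2/\{(N_d-1)V_0\}$. Under both, let $m_{0,i}\sim N(0,R_n^2)$ be independent of effects and errors. Apart from the assignment, the data are equivalent to the control means, the $\wh y_i$, and the residuals. For fixed $n$, replacing each control mean by $m_{0,i}$ changes their joint law by a total variation distance that vanishes as $R_n\to\infty$. Choose $R_n$ so that this distance is $o(1)$ under both hypotheses. Any test then has the same rejection probabilities, up to $o(1)$, as a randomized test based on the $\wh y_i$ and the residuals.

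These variables form three independent Gaussian scale families, whose variances differ between the hypotheses at order $n^{-1/2}$. The log-likelihood ratio is therefore asymptotically $N(-I/2,I)$ under the null and $N(I/2,I)$ under the alternative, where
\[
I=\frac{(\delta-h_0-h_1)^2}{2v^2}+\sum_d\frac{(N_d-1)h_d^2}{2a_d^2}=\frac{\delta^2}{V_0}.
\]
By the Neyman--Pearson lemma, limiting power is at most $\overline\Phi(z-\sqrt I)$. \qed

\subsection{Proof of Theorem~\ref{thm:few}}

\paragraph{Point 1.} Let $b$ attain the maximum defining $p^*$. In each site with $\tau_i\neq b$, draw a unit uniformly, independently across sites and of the assignment. Change its potential outcome in the smaller arm so that the site's ATE becomes $b$. Every array obtained in this way satisfies the null. Given any assignment, the probability that no changed outcome is observed equals $p^*$, and in that case the data are unchanged. Hence $\alpha\geq p^*\,\Pp(\text{reject})$, where the last probability is under the original array.

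\paragraph{Point 2.} Both $\E[B_i]$ and $\Var(\wh y_i)$ are $O(1/N_i)$, so $\lambda B_i$ and $\lambda(\wh y_i-\tau_i)^2$ are $\op(1)$. Also, $K_i/(K_i-1)=1/(1-\pi_i)+o(1)$. Choose $\gamma>0$ such that distinct values of $\tau_i$ differ by more than $2\gamma$. Uniformly in $b$, $\cE_i(b)\geq1-\op(1)$ for all $i$, and $\cE_i(b)=1/(1-\pi_i)+\op(1)$ whenever $|\tau_i-b|>\gamma$. For any $b$, the sites with $|\tau_i-b|\leq\gamma$ share a single ATE. The properties of $g$ listed after \eqref{eq:g} then give $\wh p\leq p^*+\op(1)$.

Conversely, take $b$ among the $\tau_i$ attaining the maximum that defines $p^*$. Sites with $\tau_i=b$ have $\cE_i(b)=1+\op(1)$, so $\wh p\geq p^*-\op(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Point 1.} Records are independent, and the average of their laws is $P_{F_n}$. At each argument, the empirical characteristic function is thus unbiased for that of $P_{F_n}$, with variance at most $1/n$. Hence $\E[\rho(P_{F_n},\wh P_n)^2]\leq1/n$. By Markov's inequality, $F_n$ belongs to the set defining $\wh L_3$ with probability at least $1-\alpha$.

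\paragraph{Point 2.} I first show that $\gamma:=\inf\{\rho(P_{F'},P_F):\Psi(F')\leq l\}$ is positive. Otherwise, take $F^k$ with $\Psi(F^k)\leq l$ and $\rho(P_{F^k},P_F)\to0$. The characteristic functions of $P_{F^k}$ converge in $L^2$ on compact sets. The truncation inequality in the proof of L\'evy's continuity theorem then implies that $(P_{F^k})$ is tight.

Each entry of the table appears in the record with probability at least $1/N$, independently of the table, where $N$ is the site size. Hence
\[
F^k(|\text{entry}|>M)\leq N\,P_{F^k}(\|\text{record}\|>M),
\]
and $(F^k)$ is tight. Let $F^\infty$ be a weak limit point. The map $F\mapsto P_F$ is weakly continuous, so dominated convergence gives $\rho(P_{F^\infty},P_F)=0$. By lower semicontinuity, $\Psi(F^\infty)\leq l$. This contradicts $l<\underline\Psi(P_F)$.

As in Point 1, $\E[\rho(P_F,\wh P_n)^2]\leq1/n$. With probability approaching one, every $F'$ in the set defining $\wh L_3$ therefore has $\rho(P_{F'},P_F)<\gamma$, and hence $\Psi(F')>l$.

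\paragraph{Point 3.} Take $F'$ with $P_{F'}=P_F$ and $\Psi(F')<l$. The data have the same law under $F$ and $F'$. Under $F'$,
\[
\Pp(\wh L>l)\leq\Pp\{\wh L>\Psi(F_n)\}+\Pp\{\Psi(F_n)>l\}\leq\alpha+o(1). \qed
\]

\subsection{Proof of Proposition~\ref{prop:no}}

For Point 1, fix $M>0$. Draw a unit of site $i$ uniformly, and change its treated outcome so that $\psi<-M$. Given any assignment, the change is unobserved with probability $N_{0,i}/N_i$. Exactness at the changed arrays gives $\alpha\geq(N_{0,i}/N_i)\Pp(\wh L\geq-M)$ under the original array. Letting $M\to\infty$ proves the result.

For Point 2, take any distribution, and let $\tau(S)$ be the super-population ATE of site $S$. Subtract $\tau(S)I/\epsilon$ from each unit's treated outcome, where the $I$ are independent Bernoulli variables with mean $\epsilon$. The new distribution satisfies the sampling and moment conditions, and all its ATEs are zero. The data are unchanged unless some $I$ equals one, an event whose probability vanishes as $\epsilon\to0$. The original rejection probability is therefore at most $\alpha$. \qed

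\end{document}
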